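# How many circuit evaluations can Quantum Hamiltonian Descent save? A quadratic law for unknown gates and a quartic law for quantum data

Claude

*Autonomous unpublished manuscript*

**Abstract.** A hybrid optimizer trains a parametric quantum circuit by sampling its cost observable at classical parameter values. Quantum Hamiltonian Descent (QHD) and related schemes instead store the parameters in a quantum register, which they couple to the cost function with a total strength $\Lambda$, the action. The resulting gain in circuit evaluations is known to be at most quadratic on unstructured landscapes and superpolynomial on certain oracles. This leaves open the case of actual circuits. We prove that a hybrid optimizer with unlimited classical computation reproduces the output distribution of any such scheme to constant error. It needs $\tilde O(G\Lambda^2)$ shots if the circuit contains $G$ unknown gates, and $O(m\Lambda^4)$ shots if a known circuit acts on an arbitrary unknown state of $m$ qubits. Both bounds are optimal, up to logarithms and an arbitrarily small loss in the exponents. Indeed, we construct circuits that QHD trains from the uniform state along an exponential schedule, and on which every optimizer that only samples the cost observable needs that many shots. The largest gain from coherent training is therefore a square for unknown gates and a fourth power for quantum data. If quantum-secure pseudorandom functions exist, the hybrid simulation cannot in general run in polynomial time.

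## 1 Introduction

The cost of training a parametric quantum circuit is usually measured in circuit evaluations. In the standard hybrid loop, a classical computer picks the parameters $\boldsymbol x$, the circuit is run, and a measurement returns a noisy sample of the cost $f(\boldsymbol x)$. When the circuit processes quantum data, each evaluation also consumes a copy of the data.

Fully quantum training removes the classical loop [1]. Burato and Banchi [2], and independently Acedo et al. [3], proposed to carry it out with Quantum Hamiltonian Descent [4], in which the parameters evolve as a quantum particle in the potential $f$. In the online procedure of Ref. [2], every potential step runs the circuit and its inverse once, under coherent control of the parameters. That work closes by asking how QHD compares with classical optimizers that are given the same number of circuit evaluations.

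Two partial answers point in opposite directions. Wesołowski, Eisert and Pira [5] identified the action $\Lambda$, the time integral of the coefficient of $f$, as the relevant cost. They proved that barren plateaus force an exponential action, and that the gain over hybrid training is at most quadratic on unstructured families, such as a needle in a haystack. They left structured landscapes open as the possible source of a larger gain. On the other side, Leng, Wu, Wu and Zheng [6] built oracles on which a variant of QHD needs superpolynomially fewer queries than any classical algorithm. The landscapes of actual circuits lie between these cases: they are highly structured, but they are not arbitrary oracles.

In this work we determine the largest possible gain on such landscapes. We give a hybrid optimizer that reproduces the output of any protocol that couples to the circuit through its cost function. At constant error, it uses

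$$T=\tilde O\!\left(G\Lambda^2\right)+O\!\left(m\Lambda^4\right)\tag{1}$$

shots, where $G$ is the number of unknown gates and $m$ is the number of qubits in an unknown input state. No assumption is made on spectral gaps, schedules or the shape of the landscape. The bound counts shots and places no limit on classical computation.

We then show that QHD itself nearly saturates both terms, on specially constructed circuits and against optimizers that only sample the cost observable. In particular, quantum data on polylogarithmically many qubits allow a gain arbitrarily close to quartic. For the online procedure with $R$ small-angle steps, the corresponding hybrid costs are $\tilde O(GR)$ and $O(mR^2)$. Finally, we extend the quadratic law to algorithms that use an unknown unitary circuit in any coherent way, provided that the hybrid optimizer may choose its input states and measurements.

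The closest earlier results concern noiseless Boolean oracles. Servedio and Gortler [7] showed that quantum and classical query complexities of exact learning are polynomially related. Aaronson and Ben-David [8] showed that a promise problem with $e^s$ instances and quantum query complexity $Q$ can be decided with $O(sQ^2)$ classical queries. Here the output is a sample, and each cost value would itself require about $\Lambda^2$ shots to resolve, yet the first term of Eq. (1) pays the square only once. Huang, Kueng and Preskill [9] bounded the quantum advantage for prediction under a fixed input distribution, whereas training must discover where to look.

Our upper bound combines the hybrid argument [10] with online learning [11, 12], following the estimation-to-decisions principle of Ref. [13]. The lower bound uses $k$-fold Forrelation [14, 15], the cheat-sheet argument [16] and the Talbot effect [17]. It also uses a clock register to turn a fixed landscape into a time-dependent one, an idea that appears with a different clock in Ref. [6].

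Section 2 defines the two kinds of training and presents the simulation theorem. Section 3 gives the matching separations, and Section 4 treats arbitrary coherent access. Section 5 lists open problems. All theorems are proved in the appendices.

## 2 Coherent and Hybrid Training

Following Ref. [2], a *quantum function* is

$$f(\boldsymbol x)=\operatorname{Tr}\!\left[\rho\,\hat W^\dagger(\boldsymbol x)\,\hat O\,\hat W(\boldsymbol x)\right],\qquad \boldsymbol x\in[0,2\pi)^d,\tag{2}$$

where $\hat W(\boldsymbol x)$ consists of fixed gates and Pauli rotations, and $\hat O$ is a Pauli string. We allow a general input $\rho$. A diagonal $\rho$ describes a classical dataset.

A *shot* at $\boldsymbol x$ returns $y=\pm1$ with mean $f(\boldsymbol x)$. A *hybrid optimizer* takes shots at adaptively chosen points. It may do any computation between shots, but it has no other access to the unknown gates or data.

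A *coherent protocol* evolves a parameter register, together with any ancillas, according to

$$i\frac{d}{dt}|\psi_f(t)\rangle=\left[\hat H_0(t)+\hat C(t)\,f(\hat{\boldsymbol x})\right]|\psi_f(t)\rangle,\tag{3}$$

and then measures the final state $|\psi_f\rangle$. The Hermitian operator $\hat C(t)$ acts on the ancillas. The initial state, $\hat H_0$, $\hat C$ and the measurement do not depend on $f$. The register may be continuous or discretized, and intermediate measurements and dissipation are included by purification. The *action* of the protocol is

$$\Lambda=\int\|\hat C(t)\|\,dt .$$

QHD is the case

$$i\frac{d}{d\tau}|\psi\rangle=\left[\frac{\hat{\boldsymbol p}^2}{2}+r(\tau)f(\hat{\boldsymbol x})\right]|\psi\rangle,\tag{4}$$

started from the uniform state, and has $\Lambda=\int r\,d\tau$. A Trotterized evolution with potential angles $\varphi_j$ is also a coherent protocol, with $\Lambda=\sum_j|\varphi_j|$.

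We say that a family $\mathcal F$ of cost functions has an *$(s,m,\eta)$-description* if there are at most $e^s$ continuous maps $\boldsymbol x\mapsto\hat O_w(\boldsymbol x)$, whose values are Hermitian operators of norm at most $1$ on $m\ge0$ qubits, with the following property. For every $f\in\mathcal F$ there are an index $w$ and a state $\rho$ such that

$$\left|f(\boldsymbol x)-\operatorname{Tr}[\rho\,\hat O_w(\boldsymbol x)]\right|\le\eta\quad\text{for all }\boldsymbol x .\tag{5}$$

**Theorem 1 (Hybrid simulation).** *Let $\mathcal F$ have an $(s,m,\eta)$-description, and fix a coherent protocol of action $\Lambda$. For every $T\ge1$ there is a hybrid optimizer, with unrestricted classical computation, that takes $T$ shots of any $f\in\mathcal F$ and returns a function $g$ with*

$$\mathbb E\,\big\||\psi_g\rangle-|\psi_f\rangle\big\|^2\le\Lambda^2\left(\eta^2+\frac{8s}{T}+5\sqrt{\frac mT}\right).\tag{6}$$

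*In particular, if $\eta\le\varepsilon/(2\Lambda)$ and*

$$T\ge\frac{32\,s\,\Lambda^2}{\varepsilon^2}+\frac{100\,m\,\Lambda^4}{\varepsilon^4},\tag{7}$$

*it samples the output of the protocol within total variation distance $\varepsilon$.*

The optimizer does not learn the whole landscape, which can take exponentially many shots even for a small circuit. It keeps a surrogate $g$, simulates the protocol on $g$, stops the simulation at a random time, and takes its next shot at a point sampled from the simulated wavefunction.

If the surrogate predicts these shots well, then $f$ and $g$ agree wherever the simulated wavefunction goes, and the two evolutions stay close. Otherwise, the shot improves the surrogate. A regret bound limits the total amount of improvement. The proof is in Appendix A.

### 2.1 Unknown gates and unknown data

Suppose that the circuit contains $G$ unknown gates on at most two qubits, and that $m$ of its input qubits are in an arbitrary unknown state. The group $U(4)$ lies in the unit ball of a real normed space of dimension $32$. It therefore has a net of radius $\eta/(2G)$ in operator norm with at most $(1+4G/\eta)^{32}$ points.

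Replacing every unknown gate by a net point changes $f$ by at most $\eta$. Taking the expectation over the known input qubits then gives an $(s,m,\eta)$-description with

$$s=32\,G\ln(1+4G/\eta),$$

and Eq. (1) follows. If the whole circuit is a black box with at most $G$ gates, listing the possible layouts adds $O(G\log(Gd))$ to $s$.

Theorem 1 also transfers lower bounds. Suppose that every hybrid optimizer needs $T$ shots to succeed with probability $p-\varepsilon$ on some family, for constants $p>\varepsilon$. A coherent protocol that succeeds with probability $p$ then needs

$$\Lambda=\tilde\Omega\big(\sqrt{T/G}\big)\quad\text{or}\quad\Lambda=\Omega\big((T/m)^{1/4}\big),$$

when only gates or only data are unknown, respectively. This applies whether or not the landscape has a barren plateau. It also shows that superpolynomial query separations such as that of Ref. [6] cannot be realized by any family of polynomial-size circuits.

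### 2.2 Online procedure

An online step of angle $\varphi$ applies $\hat W^\dagger(\hat{\boldsymbol x})e^{-i\varphi\hat O}\hat W(\hat{\boldsymbol x})$ to a fresh copy of $\rho$, which is then discarded [2]. This channel agrees with conjugation by $e^{-i\varphi f(\hat{\boldsymbol x})}$ to first order in $\varphi$. Each of the two Taylor remainders has trace norm at most $2\varphi^2$. Hence $R$ online steps are within trace distance $2\sum_j\varphi_j^2$ of a coherent protocol.

The procedure is designed for the regime $\sum_j\varphi_j^2\le\varepsilon$. There the Cauchy–Schwarz inequality gives $\Lambda^2\le\varepsilon R$, and Theorem 1 reproduces its output within $3\varepsilon$ using

$$T=\tilde O\!\left(\frac{GR}{\varepsilon}\right)+O\!\left(\frac{mR^2}{\varepsilon^2}\right)\tag{8}$$

shots. With a known input, the online procedure in this regime can thus save at most a factor of about $G$, however long it runs.

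## 3 Optimality of the Bounds

A simple example shows that the first term of Eq. (7) is optimal at constant $\varepsilon$. For $z\in\{0,1\}^d$, take

$$f_z(\boldsymbol x)=\frac1L\prod_{i:z_i=1}\cos x_i .$$

On the grid $\{0,\pi\}^d$, a potential step of angle $\pi L/2$ followed by Hadamard gates returns $z$, as in the Bernstein–Vazirani algorithm. A shot reveals at most $1/L^2$ nats about $z$, so Fano's inequality forces $\Omega(dL^2)$ shots.

That example identifies a landscape without minimizing it, and it does not use QHD. The next theorem removes both limitations and also covers quantum data. We call $\boldsymbol x$ a *solution* if $f(\boldsymbol x)\le\min f+1/10$.

**Theorem 2 (QHD nearly saturates both bounds).** *For every $\delta>0$ there is a constant $c$ with the following property. For all integers $N,L\ge2$, with $\ell=\log_2(NL)$, there is a family of quantum functions of at most $\ell^c$ parameters such that:*

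1. *On every member, QHD from the uniform state along $r(\tau)=e^\tau$, stopped at a common final time with $\Lambda\le L\ell^c$, returns a solution with probability at least $1/10$.*
2. *A hybrid optimizer that returns a solution with probability at least $1/20$ on every member needs at least $N^{1-\delta}L^2/\ell^c$ shots.*
3. *The family is realized by circuits of size $\operatorname{poly}(N,L)$ in either of two ways: (a) with a known input and $G\le N\ell^c$ unknown gates; (b) with known gates and an unknown pure input on $m\le(1+N/L^2)\ell^c$ qubits.*

Up to logarithms, realization (a) gives the lower bound $G^{1-\delta}\Lambda^2$. Realization (b), with $N=mL^2$, gives $m^{1-\delta}\Lambda^{4-2\delta}$. The choice $N=L^2$ gives a nearly quartic separation with polylogarithmically many data qubits and parameters.

The landscape consists of a deep well at a secret location and a faint ripple that encodes this location. The ripple contains about $N$ bits. A hybrid optimizer needs about $L^2$ shots to read one of them, and it must read about $N^{1-\delta}$ of them. QHD imprints the whole ripple as a phase with action about $L$, and diffraction then carries the wavefunction to the well.

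The fourth power arises because $O(\log L)$ qubits can store $L^2$ bits, each readable with bias $1/L$. Appendix B constructs the landscape and Appendix C proves the lower bound.

### 3.1 Separation for the online procedure

The dynamics in Theorem 2 can be run with $R=O(\Lambda^2)$ online steps. Split the curve into $R$ intervals of equal action $\varphi=\Lambda/R$. In each interval, place the potential step at a random time with density proportional to $r$, as in Ref. [18].

In the interaction picture of the kinetic term, the averaged step agrees with the exact evolution to first order. The estimate of Section 2.2, applied twice, bounds the total error by $4\Lambda^2/R$. Since $f$ is a trigonometric polynomial, any fixed order of the Dyson series is exact on a fine enough grid. The discretization error can therefore be made negligible without changing $R$. Hence both terms of Eq. (8) are also optimal, with the same losses as in Theorem 2.

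### 3.2 Running time

The optimizer of Theorem 1 can take exponential time. Under a standard assumption, polynomial time is impossible.

**Proposition 1.** *Assume that there are pseudorandom functions secure against non-uniform polynomial-time quantum algorithms making classical queries. Then there is a distribution over polynomial-size circuits with unknown gates on which QHD with polynomial action returns a solution with average probability at least $1/10-o(1)$. Every polynomial-time hybrid optimizer, even one with its own quantum computer, does so with average probability $o(1)$.*

The proof, in Appendix C.4, inserts a pseudorandom version of Simon's problem [19, 20] into the same construction.

## 4 Arbitrary Coherent Access to the Circuit

A fully quantum algorithm need not use the circuit through its cost function. It may take online steps with large angles, keep the second register, or feed the circuit other inputs. In general it calls

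$$\hat W_{SM}=\sum_{\boldsymbol x}|\boldsymbol x\rangle\langle\boldsymbol x|\otimes\hat W(\boldsymbol x)$$

or its inverse, possibly controlled, with $\boldsymbol x$ on a finite grid.

Such an algorithm can see more than $f$, so we compare it with a richer hybrid loop. A *single-use experiment* chooses a classical point $\boldsymbol x$, a state $|v\rangle$ and an exponent $a\in\{0,\pm1\}$. It prepares

$$\frac{|0\rangle|v\rangle+|1\rangle\hat W(\boldsymbol x)^a|v\rangle}{\sqrt2}\tag{9}$$

and measures in a Haar-random basis. Only classical information is kept between experiments.

**Theorem 3.** *Let $\hat W$ belong to a known set of at most $e^s$ unitary parametric circuits on the same register. The output distribution of any algorithm that makes $Q$ calls to $\hat W_{SM}^{\pm1}$, possibly controlled, can be sampled within total variation distance $\varepsilon$ using $O(sQ^2/\varepsilon^2)$ single-use experiments. The state preparations, measurements and classical computation are not required to be efficient.*

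The proof is in Appendix D. Its surrogate is a weighted average of the candidate circuits. This average need not be unitary, but it is a contraction, which is enough for the argument.

The theorem does not cover unknown mixed inputs, for which quantum memory gives exponential savings on some learning tasks [21]. By Theorem 1, such savings cannot be obtained through the cost function with polynomial action.

## 5 Conclusions

When only circuit evaluations are counted, training through a coherently accessed cost function is polynomially equivalent to hybrid training, provided that the numbers of unknown gates and data qubits are polynomial. The worst-case exponent is two for unknown gates and four for unknown data. QHD with an exponential schedule approaches both. For the small-angle online procedure, the exponents are one and two. A superpolynomial advantage in this setting must therefore come from a limit on the classical computation, and Proposition 1 gives a conditional example.

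Three questions remain. Our separating circuits are engineered, and we do not know whether a quartic gain occurs in a natural learning problem. The quartic lower bound concerns optimizers that measure the cost observable, and the optimal exponent against arbitrary single-copy measurements of the data may be smaller. Finally, it would be useful to identify circuit classes for which the surrogate of Theorem 1 can be maintained efficiently.

## A Proof of the Hybrid Simulation Theorem

We first bound the distance between two evolutions by a prediction error. We then construct a predictor with small regret and combine the two bounds.

### A.1 Stability of a coherent protocol

For a bounded real function $g$, let $\mu_g$ be the following distribution on parameters. Draw a time $t$ with density $\|\hat C(t)\|/\Lambda$, and measure $\hat{\boldsymbol x}$ in $|\psi_g(t)\rangle$.

**Lemma 1.** *For all bounded real $f$ and $g$,*

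$$\big\||\psi_f\rangle-|\psi_g\rangle\big\|^2\le\Lambda^2\;\mathbb E_{\boldsymbol x\sim\mu_g}\big[f(\boldsymbol x)-g(\boldsymbol x)\big]^2 .$$

*Proof.* Duhamel's formula and the unitarity of the evolution under $f$ give

$$\big\||\psi_f\rangle-|\psi_g\rangle\big\|\le\int\|\hat C(t)\|\;\big\|(f-g)(\hat{\boldsymbol x})|\psi_g(t)\rangle\big\|\,dt .$$

Apply the Cauchy–Schwarz inequality with respect to the measure $\|\hat C(t)\|dt$, whose total mass is $\Lambda$. ∎

The distribution $\mu_g$ depends only on $g$, so it can be sampled without access to $f$.

### A.2 The surrogate

Let $(\boldsymbol x_j,y_j)$, $j<i$, be the earlier shots, and set $\kappa=\sqrt{m\ln2/(2T)}$. For each index $w$ define recursively

$$\sigma_{i,w}\propto\exp\Big[\kappa\sum_{j<i}e_{j,w}\,\hat O_w(\boldsymbol x_j)\Big],\qquad g_{i,w}(\boldsymbol x)=\operatorname{Tr}[\sigma_{i,w}\hat O_w(\boldsymbol x)],\qquad e_{i,w}=y_i-g_{i,w}(\boldsymbol x_i),$$

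where $\sigma_{i,w}$ has unit trace. The surrogate in round $i$ is

$$g_i=\sum_w p_i(w)\,g_{i,w},\qquad p_i(w)\propto\exp\Big[-\frac18\sum_{j<i}e_{j,w}^2\Big].$$

The next lemma combines two standard regret estimates [11, 12].

**Lemma 2.** *For every sequence of points and outcomes, and every $f_*(\boldsymbol x)=\operatorname{Tr}[\rho\,\hat O_w(\boldsymbol x)]$,*

$$\sum_{i=1}^T\Big([y_i-g_i(\boldsymbol x_i)]^2-[y_i-f_*(\boldsymbol x_i)]^2\Big)\le8s+5\sqrt{mT}.$$

*Proof.* Let $Z_i$ be the normalization of $p_i$. The function $z\mapsto e^{-(y-z)^2/8}$ is concave for $|y-z|\le2$, so

$$\frac{Z_{i+1}}{Z_i}\le e^{-[y_i-g_i(\boldsymbol x_i)]^2/8}.$$

Since $Z_1\le e^s$ and $Z_{T+1}\ge\exp(-\sum_ie_{i,w}^2/8)$, we obtain

$$\sum_i[y_i-g_i(\boldsymbol x_i)]^2\le\sum_ie_{i,w}^2+8s.\tag{10}$$

If $m=0$, then $g_{i,w}=f_*$ and we are done.

Otherwise, let $Y_i$ be the normalization of $\sigma_{i,w}$. The Golden–Thompson inequality, Hoeffding's lemma and $|e_{i,w}|\le2$ give

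$$\ln\frac{Y_{i+1}}{Y_i}\le\ln\operatorname{Tr}\!\big[\sigma_{i,w}\,e^{\kappa e_{i,w}\hat O_w(\boldsymbol x_i)}\big]\le\kappa\,e_{i,w}\,g_{i,w}(\boldsymbol x_i)+2\kappa^2 .$$

We have $Y_1=2^m$. Moreover, $\ln Y_{T+1}$ is at least the largest eigenvalue of the exponent, and hence at least $\kappa\sum_ie_{i,w}f_*(\boldsymbol x_i)$. Therefore

$$\sum_ie_{i,w}\,[f_*-g_{i,w}](\boldsymbol x_i)\le\frac{m\ln2}{\kappa}+2\kappa T=2\sqrt{2mT\ln2}.$$

Finally,

$$e_{i,w}^2-[y_i-f_*(\boldsymbol x_i)]^2\le2e_{i,w}[f_*-g_{i,w}](\boldsymbol x_i).$$

Summing over $i$, using $4\sqrt{2\ln2}<5$ and adding Eq. (10) proves the claim. ∎

### A.3 Final bound

In round $i$, the optimizer draws $\boldsymbol x_i\sim\mu_{g_i}$ and takes one shot there. After $T$ rounds, it returns $g=g_i$ for a uniformly random $i$.

Let $f_*$ approximate $f$ as in Eq. (5). Given the past and $\boldsymbol x_i$, the outcome $y_i$ has mean $f(\boldsymbol x_i)$. The $i$-th term in Lemma 2 thus has conditional mean

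$$[f-g_i]^2(\boldsymbol x_i)-[f-f_*]^2(\boldsymbol x_i).$$

Taking expectations in Lemma 2 gives

$$\frac1T\sum_{i=1}^T\mathbb E\;\mathbb E_{\boldsymbol x\sim\mu_{g_i}}[f(\boldsymbol x)-g_i(\boldsymbol x)]^2\le\eta^2+\frac{8s}T+5\sqrt{\frac mT},$$

and Lemma 1 yields Eq. (6).

Under the conditions of Eq. (7), the right-hand side of Eq. (6) is at most $\varepsilon^2$. The optimizer then samples the final measurement on $|\psi_g\rangle$. Its output is within total variation distance $\mathbb E\||\psi_g\rangle-|\psi_f\rangle\|\le\varepsilon$ of the true one. ∎

## B Phase circuits inside Quantum Hamiltonian Descent

Here we show that QHD along an exponential curve can run a constant number of layers of diagonal gates, with little overhead in the action. The number $k$ of layers is fixed, and all constants and polynomials may depend on it.

Let $n,A,L$ be positive integers. Take functions $a_1,\dots,a_k:\{0,1\}^n\to\{0,\dots,A\}$ and a set $\mathcal B\subseteq\{0,1\}^n$. Put

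$$B=4000kA,\qquad u(b)=\sum_{j=1}^kB^{-j}a_j(b)\in[0,1],\qquad \hat U=\frac{1-i}2\,\hat{\mathbb I}+\frac{1+i}2\,\hat X .$$

A *probe* at $b$ returns $\pm1$ with mean $u(b)/L$. A *test* at $b$ reports whether $b\in\mathcal B$. Writing $i^{-a_j}$ for the corresponding diagonal unitary, define

$$|\Phi\rangle=\hat U^{\otimes n}\,i^{-a_k}\cdots\hat U^{\otimes n}\,i^{-a_1}\,|+\rangle^{\otimes n}.\tag{11}$$

**Lemma 3.** *There are a quantum function $f$ of $\operatorname{poly}(n,A)$ parameters and a number $r_{\rm f}\le L\operatorname{poly}(n,A)$ with the following properties.*

1. *A shot at $\boldsymbol x$ draws a string $\tilde b$ from a distribution that depends only on $\boldsymbol x$, and makes at most one probe and one test at $\tilde b$. The rest of the circuit has size $\operatorname{poly}(n,A,L)$. Neither this part nor $r_{\rm f}$ depends on the $a_j$ or on $\mathcal B$.*

*If measuring $|\Phi\rangle$ gives a string in $\mathcal B$ with probability at least $0.9$, then also:*

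2. *QHD along $r(\tau)=e^\tau$, from $r=1$ to $r=r_{\rm f}$, returns a solution with probability at least $1/10$.*
3. *At every solution $\boldsymbol x$, $\Pr[\tilde b\in\mathcal B]\ge1/2$.*

The action of this curve is $r_{\rm f}-1$. The proof occupies the rest of this appendix.

### B.1 The clock

The curve passes through a value $r_*$, to be chosen below. We shift time so that

$$r=r_*e^\tau,\qquad \tau_0=-\ln r_*\le\tau\le k\pi .$$

Thus $r_{\rm f}=r_*e^{k\pi}$.

Consider one rotor $w$, uniform at time $\tau_0$, with Hamiltonian $\hat p^2/2-\lambda e^\tau\cos w$. Let $z(\tau)=\langle\cos w\rangle$. The Dyson series gives

$$z(\tau)=\lambda\int_{\tau_0}^\tau e^{\tau'}\sin\frac{\tau-\tau'}2\,d\tau'+O(\lambda^2)=\frac25\lambda e^\tau+O\!\left(\frac\lambda{r_*}+\lambda^2\right).$$

The term of order $j$ in the state has momenta at most $j$ and norm at most $(\lambda e^{k\pi})^j/j!$. The series can therefore be differentiated, and the last expression also holds for $z'(\tau)$.

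Fix a small enough constant $\lambda\in(0,1)$, and let $r_*$ exceed a large enough constant. Then

$$z'(\tau)\ge\lambda/10\ \text{ on }[-1,k\pi],\qquad z(\tau)\le z(0)\ \text{ for }\tau\le0.\tag{12}$$

Let $\varphi_j=\pi B^j/2$ and $\varphi=\sum_j\varphi_j$. For a width $\Delta<1$, let $\beta(\tau)$ be a sum of $k$ symmetric triangular pulses. The $j$-th pulse has area $\varphi_j$ and support $[(j-1)\pi,(j-1)\pi+\Delta]$.

Define $\gamma\ge0$ on $[-1,1]$ by $\gamma(z(\tau))=e^{-\tau}\beta(\tau)$ for $0\le\tau\le k\pi$, and by $\gamma=0$ elsewhere. By Eq. (12),

$$e^\tau\gamma(z(\tau))=\beta(\tau)\quad\text{on all of }[\tau_0,k\pi].\tag{13}$$

The maximum and the Lipschitz constant of $\gamma$ are bounded by a number $\Gamma=O(\varphi/\Delta^2)$ that is independent of $r_*$.

### B.2 The landscape

The parameters are $\boldsymbol x=(\theta_1,\dots,\theta_n,w_1,\dots,w_K,v)$. The circuit generates three independent random variables.

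- For each $i$, it measures an odd number $\nu$ of copies of $\hat R_Y(\theta_i)|0\rangle$. The majority outcome is the bit $\tilde b_i$.
- It measures $\hat Z$ on each $\hat R_Y(w_l)|0\rangle$. The average of the $K$ outcomes is $\tilde z$.
- It measures $\hat Z$ on $\hat R_Y(v)^M|0\rangle$, obtaining a sign with mean $\cos Mv$.

Write

$$\bar u(\boldsymbol\theta)=\mathbb E\,u(\tilde b),\qquad P_{\mathcal B}(\boldsymbol\theta)=\Pr[\tilde b\in\mathcal B],\qquad \bar\gamma(\boldsymbol w)=\mathbb E\,\gamma(\tilde z).$$

With $r_*=100(K+L\Gamma)$, we set

$$f(\boldsymbol x)=-\frac12P_{\mathcal B}(\boldsymbol\theta)\cos Mv+\frac1{r_*}\Big[-\lambda\sum_{l=1}^K\cos w_l+\bar\gamma(\boldsymbol w)\,\bar u(\boldsymbol\theta)\Big].\tag{14}$$

The first term is the well. The second term has modulus at most $1/100$.

A sign with mean $f(\boldsymbol x)$ is produced by choosing one of the following branches.

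- With probability $1/2$, test $\tilde b$. Return minus the sign obtained from $v$ if $\tilde b\in\mathcal B$, and a fair sign otherwise.
- With probability $\lambda K/r_*$, return minus a randomly chosen clock outcome.
- With probability $L\gamma(\tilde z)/r_*$, return a probe at $\tilde b$.
- With the remaining probability, return a fair sign.

Deferring all measurements turns this procedure into a circuit of the form (2), with $\hat O=\hat Z$ on one qubit.

### B.3 The evolution

We simplify the dynamics in four steps.

*Step 1: the well does not affect the evolution.* As in the kinetic-energy bound of Ref. [2], the quantity $\langle\hat{\boldsymbol p}^2/2\rangle/r+\langle f\rangle$ is non-increasing, because its derivative is $-r'\langle\hat{\boldsymbol p}^2/2\rangle/r^2$. Hence $\langle\hat{\boldsymbol p}^2\rangle\le4r_{\rm f}$.

Let $\hat\Pi$ project onto functions that are constant in $v$. The momentum of $v$ is always a multiple of $M$, so

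$$\|(\hat{\mathbb I}-\hat\Pi)|\psi\rangle\|\le2\sqrt{r_{\rm f}}/M .$$

The Hamiltonian without the well commutes with $\hat\Pi$, and $\hat\Pi\cos(Mv)\hat\Pi=0$. Applying Duhamel's formula to $\hat\Pi|\psi\rangle$ shows that deleting the well changes the final state by at most

$$(2+r_{\rm f})\sqrt{r_{\rm f}}/M.\tag{15}$$

After this deletion, $v$ remains uniform and independent of the other parameters.

*Step 2: the clock can be replaced by its mean.* Consider the product state in which each $w_l$ evolves as in Appendix B.1, while $\boldsymbol\theta$ evolves under $\hat{\boldsymbol p}^2/2+\beta(\tau)\bar u$. By Eq. (13), it solves the Schrödinger equation without the well, up to the residual potential

$$e^\tau\,\bar u\,[\bar\gamma-\gamma(z(\tau))].$$

In this state, $\tilde z$ is an average of $K$ independent signs with mean $z(\tau)$. By Jensen's inequality, the residual applied to the state has norm at most $e^\tau\Gamma/\sqrt K$. The total error is at most

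$$e^{k\pi}\,\Gamma/\sqrt K.\tag{16}$$

*Step 3: the pulses can be replaced by instantaneous kicks.* We compare the evolution of $\boldsymbol\theta$ with

$$e^{-i\pi\hat{\boldsymbol p}^2/2}e^{-i\varphi_k\bar u}\cdots e^{-i\pi\hat{\boldsymbol p}^2/2}e^{-i\varphi_1\bar u}.\tag{17}$$

The function $\bar u$ is a trigonometric polynomial of degree at most $\nu$ in each variable. Bernstein's inequality gives $|\partial_i\bar u|\le\nu$ and $|\partial_i^2\bar u|\le\nu^2$.

Let $|\chi\rangle$ be obtained from the uniform state by kinetic steps and kicks of total angle $\varphi'\le\varphi$. Induction with the product rule gives

$$\|\hat p_i|\chi\rangle\|\le\nu\varphi',\qquad \|\hat p_i^2|\chi\rangle\|\le\nu^2(\varphi'^2+\varphi').$$

Hence $\|\tfrac12\hat{\boldsymbol p}^2|\chi\rangle\|\le n\nu^2\varphi^2$. We drop the kinetic term during each pulse, and lengthen the following free evolution from $\pi-\Delta$ to $\pi$. The total error is at most

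$$2k\Delta\,n\nu^2\varphi^2.\tag{18}$$

*Step 4: the kicked evolution is the phase circuit.* The operator $e^{-i\pi\hat p^2/2}$ equals $1$ on even momenta and $-i$ on odd momenta. It therefore equals $\hat U$, with $\hat X$ the translation by $\pi$. This is the Talbot effect.

Write $\theta_i=\vartheta_i+\pi b_i$, with $\vartheta_i\in[-\pi/2,\pi/2)$ and $b_i\in\{0,1\}$. The evolution (17) conserves $\boldsymbol\vartheta$, which is uniformly distributed. For each $\boldsymbol\vartheta$, it acts on the $n$ qubits $b$, starting from $|+\rangle^{\otimes n}$.

Call $\boldsymbol\vartheta$ *good* if $\cos\vartheta_i\ge\xi$ for all $i$, where $\xi=1/(1000n)$. This has probability at least $0.999$. For good $\boldsymbol\vartheta$, Hoeffding's inequality gives $\Pr[\tilde b\ne b]\le ne^{-\nu\xi^2/2}$. Replacing $\bar u$ by $u(b)$ then costs at most

$$\varphi\,n\,e^{-\nu\xi^2/2}.\tag{19}$$

Finally, $B$ is a multiple of $4$. Modulo $2\pi$, the phase $\varphi_ju(b)$ thus equals $\pi a_j(b)/2$ up to an error of at most $\pi A/B$. Since $k\pi A/B<10^{-3}$, the resulting state is within $10^{-3}$ of $|\Phi\rangle$.

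### B.4 Choice of the parameters

We choose $\nu$, $\Delta$, $K$ and $M$, in this order, so that the quantities (19), (18), (16) and (15) are each at most $10^{-3}$. We also take $K$ large enough for Eq. (12).

Since $k$ is fixed, $\varphi$, $\nu$, $1/\Delta$, $\Gamma$ and $K$ are all $\operatorname{poly}(n,A)$. Hence $r_{\rm f}\le L\operatorname{poly}(n,A)$ and $M\le\operatorname{poly}(n,A,L)$. This proves property 1.

Now assume the condition on $|\Phi\rangle$. Consider the event that $\boldsymbol\vartheta$ is good, $b\in\mathcal B$ and $\cos Mv\ge0.9$. Its probability under QHD is at least

$$0.999\times0.9\times\frac{\arccos0.9}{\pi}-5\times10^{-3}>0.12 .$$

On this event $P_{\mathcal B}\ge0.99$, so $f\le-0.43$. Since $\min f\ge-0.51$, the output is a solution. This proves property 2.

The same calculation shows that $\min f\le-0.43$. Every solution therefore has $f\le-0.33$, which by Eq. (14) forces $P_{\mathcal B}\ge1/2$. This proves property 3. ∎

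## C Lower bounds for hybrid optimizers

We use the following published result. Let $N$ be a power of two, and let $\hat H$ be the normalized $N\times N$ Hadamard matrix. For diagonal sign matrices $\hat D_1,\dots,\hat D_k$, put

$$\operatorname{forr}=\langle0|\hat H\hat D_k\hat H\cdots\hat H\hat D_1\hat H|0\rangle .$$

**Theorem (Bansal and Sinha [15]).** *Fix $k\ge2$ and $\zeta=2^{-5k}$. Distinguishing $\operatorname{forr}\ge\zeta$ from $|\operatorname{forr}|\le\zeta/2$ with bounded error requires at least $N^{1-1/k}/\operatorname{polylog}N$ randomized queries to the diagonal entries.*

We denote this randomized query complexity by $\mathcal R$. To prove Theorem 2, fix $k\ge\max\{2,1/\delta\}$. Increasing $N$ by at most a constant factor, we may assume that it is a sufficiently large power of two.

### C.1 The family

Take $n_0=O(\ell)$ with $2^{n_0}>100(NL^2+1)$. A member of the family is specified by $n_0$ Forrelation instances that satisfy the promise, together with an encoding of each of their $N_0=n_0kN$ entries as a product of $h$ signs. Here $h=O(\ell)$ is chosen so that

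$$h\ge144,\qquad 2N_02^{-h}\le10^{-3}.$$

Let $y\in\{\pm1\}^{N_0h}$ collect the encoding signs, and let $\sigma\in\{0,1\}^{n_0}$ collect the answers to the instances.

A string $b$ consists of $n_1=O(\log n_0)$ registers for each instance, with $\log_2N$ bits per register. For layer $j$, each register addresses one entry of the matrix $\hat D_j$ of its instance, and hence $h$ encoding signs. Define

$$a_j(b)=c_j|b|+\sum_{\text{registers}}\ \sum_{\text{addressed signs }y_l}(1-y_l),$$

where $|b|$ is the Hamming weight, $c_1=1$, and $c_j=2$ for $j\ge2$. We may take $n=n_0n_1\log_2N$ and $A=2n+2n_0n_1h$. Both are polynomial in $\ell$.

On one qubit, $\hat U=e^{-i\pi/4}\hat S\hat H\hat S$ with $\hat S=\operatorname{diag}(1,i)$. The terms $c_j|b|$ cancel all the factors $\hat S$ in Eq. (11) except the last layer, which does not affect the measurement. Each register is therefore found in the state $0$ with probability $\operatorname{forr}^2$, independently of the others.

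Define $\operatorname{dec}(b)\in\{0,1\}^{n_0}$ by checking, for each instance, whether at least a fraction $\zeta^2/2$ of its registers equal $0$. For a large enough constant in $n_1$, Hoeffding's inequality gives $\operatorname{dec}(b)=\sigma$ with probability at least $0.9$. Lemma 3, applied with

$$\mathcal B=\{b:\operatorname{dec}(b)=\sigma\},$$

proves part 1 of Theorem 2.

A *noisy query* to $y_l$ returns a sign with mean $y_l/L$. The function $u(b)$ is affine in $y$, with known coefficients whose absolute values, including the constant term, sum to at most $1$. A probe can thus be implemented by sampling one term and making at most one noisy query.

In realization (a), unknown gates $\hat{\mathbb I}$ or $\hat X$ write $y$ and $\sigma$ into a register. A noisy query reads $y_l$ and flips it with probability $(1-1/L)/2$.

In realization (b), we split $y$ into groups of $L^2$ signs, padding the last group. The input is the tensor product of $|\sigma\rangle$ and one state

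$$\frac1{\sqrt2}\Big(|0\rangle+\frac1L\sum_{l=1}^{L^2}y_l|l\rangle\Big)$$

on $O(\log L)$ qubits for each group. The observable $|0\rangle\langle l|+|l\rangle\langle0|$ has mean $y_l/L$. Measuring it, and replacing the outcome $0$ by a fair sign, implements a noisy query.

In both realizations a test compares $\operatorname{dec}(\tilde b)$ with the stored $\sigma$. This proves part 3.

### C.2 From noisy queries to exact queries

**Lemma 4.** *Encode each of $N_0$ signs as a uniformly random block of $h\ge144$ signs with the prescribed product, and let $L\ge2$. An algorithm that makes $T$ noisy queries to the encoding can be simulated with at most $T/L^2$ exact queries to the original signs, within total variation distance $2N_02^{-h}$.*

*Proof.* The simulator answers the first $L^2$ queries to each block as if its $h$ signs were uniform and unconstrained. If the block is queried again, the simulator reads the original sign. From then on, it answers with the true conditional distribution given that sign and the earlier answers. It makes at most $T/L^2$ exact queries.

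Fix a block. Among its first $L^2$ queries, or all of them if there are fewer, let $S_l$ be the sum of the answers concerning its $l$-th sign. In the unconstrained model, the signs remain independent given these answers, with means

$$\mu_l=\tanh\!\big(S_l\operatorname{artanh}(1/L)\big),\qquad|\mu_l|\le2|S_l|/L .$$

By Bayes' rule, fixing the product of the block to be $\pm1$ multiplies the probability of these answers by $1\pm\prod_l\mu_l$. The true probability of a complete transcript is therefore its simulated probability times one such factor per block.

For fixed signs $\epsilon_l$, the sum $\sum_l\epsilon_lS_l$ has at most $L^2$ terms $\pm1$. In the simulation, each term has conditional mean of modulus at most $1/L$. By the Azuma–Hoeffding inequality, the sum exceeds $L+2L\sqrt h$ with probability at most $e^{-2h}$.

A union bound over the $2^h$ choices of signs gives $\sum_l|S_l|\le3L\sqrt h$, except with probability at most $2^{-h}$. The arithmetic–geometric mean inequality then yields

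$$\prod_l|\mu_l|\le\big(6/\sqrt h\big)^h\le2^{-h}.$$

Thus, outside a set of simulated probability $N_02^{-h}$, the ratio of true to simulated probabilities is at least $1-N_02^{-h}$. ∎

### C.3 The shot bound

Suppose that a hybrid optimizer with $T$ shots returns a solution with probability at least $1/20$ on every member. We may assume $T\le NL^2$, since otherwise the claimed bound holds.

Simulate its shots as in property 1 of Lemma 3, and record $\operatorname{dec}(\tilde b)$ for each shot. Draw and record one further string at the output point. By property 3, this list of $T+1$ strings contains $\sigma$ with probability at least $1/40$.

Now answer every test negatively. The run is unchanged until $\sigma$ first enters the list, so the list still contains $\sigma$ with probability at least $1/40$. The modified procedure uses only noisy queries.

Averaging over the encodings and applying Lemma 4, we obtain an algorithm with $J=\lfloor T/L^2\rfloor$ exact queries to the Forrelation instances. On every valid input, its list contains $\sigma$ with probability at least $1/50$.

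Put $\alpha=1/(100n_0)$. Suppose that there were distributions $\mathcal D_0$ on negative instances and $\mathcal D_1$ on positive instances that no $J$-query algorithm distinguishes with advantage greater than $\alpha$. When all $n_0$ instances are drawn independently from $\mathcal D_0$, some string $\sigma$ appears in the list with probability at most

$$(T+1)2^{-n_0}<1/100 .$$

Change the distribution of the $i$-th instance to $\mathcal D_{\sigma_i}$, one instance at a time. Each change alters the probability that the list contains $\sigma$ by at most $\alpha$. At the end, $\sigma$ is the correct answer but appears with probability less than $1/50$, a contradiction.

Hence every such pair of distributions can be distinguished with advantage $\alpha$ using $J$ queries. By the minimax theorem, a single randomized $J$-query algorithm has an acceptance probability on every positive instance that exceeds its acceptance probability on every negative instance by at least $\alpha$.

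Repeating that algorithm $O(\alpha^{-2})$ times solves Forrelation. Thus $J=\Omega(\mathcal R/n_0^2)$, and

$$T\ge JL^2\ge N^{1-\delta}L^2/\ell^c$$

for a suitable $c$. This proves part 2 and completes the proof of Theorem 2. ∎

### C.4 Proof of Proposition 1

Let $n_0$ now be the security parameter. Draw a uniform nonzero $\sigma\in\{0,1\}^{n_0}$ and independently keyed pseudorandom functions $F_1,\dots,F_{3n_0}$ with values $\pm1$. For a string $b$ made of $3n_0$ registers $b_j\in\{0,1\}^{n_0}$, put

$$D_j(b_j)=F_j(\min\{b_j,b_j\oplus\sigma\}),\qquad a_1(b)=|b|+1-\prod_jD_j(b_j).$$

Let $\operatorname{dec}(b)$ be the nonzero vector orthogonal to all the registers if there is exactly one, and $0$ otherwise. We apply Lemma 3 with $k=L=1$ and $\mathcal B=\{b:\operatorname{dec}(b)=\sigma\}$. The keys and $\sigma$ are written by unknown gates, and the circuit has polynomial size.

When $|\Phi\rangle$ is measured, register $j$ is orthogonal to a vector $\sigma'$ with probability

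$$\frac{1+\mathbb E_{b_j}D_j(b_j)D_j(b_j\oplus\sigma')}{2}.$$

This equals $1$ for $\sigma'=\sigma$. For $\sigma'\notin\{0,\sigma\}$, pseudorandomness makes its average over the key at most $3/4$ for large $n_0$. The average probability of missing $\mathcal B$ is thus at most $2^{n_0}(3/4)^{3n_0}=o(1)$. By Markov's inequality, properties 2 and 3 of Lemma 3 hold for all but a vanishing fraction of the instances. This proves the claim about QHD.

Suppose that a polynomial-time hybrid optimizer succeeded with probability bounded away from zero for infinitely many $n_0$. As in Appendix C.3, it would yield a polynomial-size list containing $\sigma$ with constant probability, using only classical evaluations of the $D_j$. By pseudorandomness, the same would hold with truly random functions $F_j$.

In that case, until two queries to the same $D_j$ differ by $\sigma$, the answers can be generated independently of $\sigma$. The probability that $\sigma$ occurs among these differences or in the list is at most $\operatorname{poly}(n_0)2^{-n_0}$, a contradiction. ∎

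## D Simulation with single-use experiments

We prove Theorem 3. Index the candidate circuits by $w$, and let $w_*$ be the true one. After purification, the algorithm alternates fixed unitaries with $Q$ applications of

$$\hat V_w=\sum_{\boldsymbol x,\;a\in\{0,\pm1\}}|\boldsymbol x,a\rangle\langle\boldsymbol x,a|\otimes\hat W_w(\boldsymbol x)^a,$$

for $w=w_*$. Let $|\psi_*\rangle$ be its final state.

*Stability.* Given a distribution $p$ on the candidates, replace every call by the contraction $\bar V=\sum_wp(w)\hat V_w$. Let $|\bar\psi_j\rangle$ be the vector before the $j$-th call, and let $|\bar\psi\rangle$ be the final vector. All of them have norm at most $1$. A telescoping sum gives

$$\big\||\psi_*\rangle-|\bar\psi\rangle\big\|\le\sum_{j=1}^Q\big\|(\hat V_{w_*}-\bar V)|\bar\psi_j\rangle\big\| .$$

Expand

$$|\bar\psi_j\rangle=\sum_{\boldsymbol x,a,l}c_{j\boldsymbol xal}\,|\boldsymbol x,a,l\rangle\,|v_{j\boldsymbol xal}\rangle,$$

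where $l$ labels a basis of the remaining workspace and the $|v_{j\boldsymbol xal}\rangle$ are unit vectors.

Choose an experiment $e=(\boldsymbol x,a,v)$ by drawing $j$ uniformly, and then $(\boldsymbol x,a,l)$ with probability $|c_{j\boldsymbol xal}|^2$. Assign any remaining probability to an experiment with $a=0$. Define

$$d_e(w)=\big\|[\hat W_{w_*}(\boldsymbol x)^a-\hat W_w(\boldsymbol x)^a]|v\rangle\big\| .$$

The Cauchy–Schwarz and Jensen inequalities give

$$\big\||\psi_*\rangle-|\bar\psi\rangle\big\|^2\le Q^2\;\mathbb E_e\,\mathbb E_{w\sim p}\,d_e(w)^2.\tag{20}$$

*Information in one experiment.* The states (9) for $w$ and $w_*$ have squared overlap at most $1-d_e(w)^2/4$. Their density matrices are therefore at Frobenius distance at least $d_e(w)/\sqrt2$.

We use the following result of Ambainis and Emerson [22]: under a Haar-random rank-one measurement, the outcome distributions of two states have $L^1$ distance at least an absolute constant times the Frobenius distance of the states.

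Let $P_w(o|e)$ be the outcome density. The inequality $1-\int\sqrt{PP'}\ge\|P-P'\|_1^2/8$ then gives, for an absolute constant $c_0>0$,

$$1-\int\sqrt{P_w(o|e)\,P_{w_*}(o|e)}\,do\ \ge\ c_0\,d_e(w)^2.\tag{21}$$

*Learning.* In round $i$ we use the tempered posterior [23]

$$p_i(w)\propto\prod_{j<i}\sqrt{P_w(o_j|e_j)},$$

and draw the experiment $e_i$ as above with $p=p_i$. For the analysis, put

$$Z_i=\sum_w\prod_{j<i}\sqrt{\frac{P_w(o_j|e_j)}{P_{w_*}(o_j|e_j)}} .$$

Then $Z_1\le e^s$ and $Z_{T+1}\ge1$. Using $\ln z\le z-1$ and Eq. (21),

$$\mathbb E\ln\frac{Z_{i+1}}{Z_i}\le-c_0\,\mathbb E\;\mathbb E_{w\sim p_i}\,d_{e_i}(w)^2 .$$

Sum over $i$ and apply Eq. (20). The vector $|\bar\psi\rangle$ of a uniformly random round satisfies

$$\mathbb E\,\big\||\psi_*\rangle-|\bar\psi\rangle\big\|^2\le\frac{sQ^2}{c_0T}.$$

Normalizing $|\bar\psi\rangle$, or replacing it by any unit vector if it vanishes, at most doubles its distance from $|\psi_*\rangle$. Sampling the final measurement on the normalized vector thus has error at most $\varepsilon$ once $T\ge4sQ^2/(c_0\varepsilon^2)$. ∎
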